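# Faithful Anatomy: Compact QI-Groups with Equally Likely Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical analysis of anatomized tables assumes that all rearrangements of the sensitive values inside the QI-groups are equally likely. We call a grouping algorithm *faithful* if this remains true for a reader who knows the algorithm, and we ask how compact the groups of such an algorithm can be.

Fix $l\ge2$ and the number $d\ge2$ of quasi-identifiers. Place $n$ tuples on a grid, and shuffle among them sensitive values whose largest frequency is $(1-\varepsilon)/l$, where $0\le\varepsilon\le1/2$. We prove that the best faithful $l$-diverse algorithm answers its worst range count query with mean squared error
$$\Theta\big(n^{1-1/d}\min\{n,\varepsilon^{-2}\}^{1/d}\big).$$
For groups of fewer than $2l$ tuples, the best expected anatomy perimeter has the same order. When $d\ge3$, this is $\Theta(\min\{n,\varepsilon^{-2}\}^{1/d})$ times the perimeter attainable without faithfulness.

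The upper bound rests on a randomized procedure for cutting a table in two. It is exactly faithful on every input, and it succeeds with high probability whenever both sides have a positive diversity margin and are large enough for that margin. The known worst-case cutting rule requires $2l$-diversity.

## 1 Introduction

Anatomy [17] divides a microtable into *QI-groups*. It publishes the quasi-identifier (QI) values of each group exactly, but only the histogram of the group's sensitive values. The groups must be *$l$-diverse*: no sensitive value may account for more than $1/l$ of a group.

A *possible instance* of a release is a table obtained by permuting the sensitive values inside the groups. Xiao and Tao give all possible instances the same probability [17, Equation 14], and derive from this the distribution of every count query. They then observe that compact groups give better answers. Accordingly, they improve their algorithm *Anatomize* to *Anatomize\**, which reduces the total perimeter of the groups' bounding rectangles.

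These two steps are in conflict. Let $l=2$, and consider Table 1, whose last column shows a grouping that *Anatomize\** can return.

| Patient | Age | Disease | Group-ID |
|---|---|---|---|
| Ann | 21 | flu | 1 |
| Ben | 22 | flu | 2 |
| Cleo | 60 | asthma | 1 |
| Dan | 61 | asthma | 2 |

*Table 1: A microtable and a 2-diverse partition*

Had Ann and Ben suffered from different diseases, *Anatomize\** would have paired them. Two of the four possible instances are therefore impossible. The model of [17] says that, with probability $1/2$, exactly one patient under 30 has flu, while the true probability is zero. Moreover, anyone who learns Ann's disease learns all four diseases.

This article asks how small the perimeter and the query error can be if the possible instances must really be equally likely.

### 1.1 Defects of the Existing Grouping Strategies

*Anatomize* keeps the instances equally likely because it never reads a QI value. For the same reason, its groups are scattered over the whole QI-space.

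Mondrian [13] obtains compact groups by cutting the table in two whenever both sides are $l$-diverse. Here a *refused* cut leaks information, because it rules out every instance in which the cut was legal.

Tailor [18] avoids this leak by making only cuts that are legal in every instance. If the commonest value occurs $c$ times, each side must have at least $lc$ tuples. Hence Tailor cannot cut a table that is not $2l$-diverse. For example, one census table in [17] has a value of frequency 7.85%. At the default $l=10$, each side would need 78.5% of the tuples.

### 1.2 Rationale of Our Solution

We show that the publisher may test a cut against the actual data, provided that a failed test is handled correctly.

Let $L$ and $R$ be the two sides. Suppose that we hold a *reserve*: a random subset of $L$ that is somewhat more diverse than necessary. We add the other tuples of $L$ to it, one at a time and in random order. If we finish, the cut has been made. If the next tuple could destroy $l$-diversity, we stop before reading it, and treat the reserve and the added tuples as a single block. Since the order is secret, nobody can tell which members of the block caused the stop.

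The difficulty is to obtain the reserve. Searching $L$ for one leaks information, and a random set of $l+1$ tuples falls on one side of a balanced cut with probability only about $2^{-l}$. We therefore begin with the whole table and shrink it slowly towards $L$. At each step, the old reserve protects the drawing of a new one.

### 1.3 Contributions

- We prove a lower bound for all faithful algorithms on shuffled grid tables (Theorem 2). If some value has frequency exactly $1/l$, faithful groups of fewer than $2l$ tuples cannot favor nearby tuples at all, on average over the shuffles (Theorem 1).
- We develop a faithful cutting procedure. It succeeds with high probability when both sides have margin $\varepsilon$ and size at least a polynomial in $l$ and $1/\varepsilon$ (Theorem 3 and Corollary 1). This replaces Tailor's requirement of $2l$-diversity by $l/(1-\varepsilon)$-diversity of the two sides, for any $\varepsilon\in(0,1/2]$.
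- We derive a faithful anatomizing algorithm that runs in $O(n\log^2n+nl)$ time. For $d\ge2$, it has accuracy guarantees on every table whose large kd-tree cells have margin $\varepsilon$, whatever its correlations (Theorem 4).
- For fixed $l$ and $d\ge2$, the algorithm matches the lower bound up to a constant factor, in both $n$ and $\varepsilon$ (Theorem 5 and Corollary 2).

Section 2 reviews earlier work, and Section 3 defines faithfulness. Section 4 gives the lower bound, Sections 5 and 6 present the algorithms, and Section 7 lists the remaining questions. The proofs are collected in the appendix.

## 2 Related Work

### 2.1 Attacks Based on the Algorithm

Wong et al. [16] and Zhang et al. [19] showed that knowledge of the anonymization algorithm can defeat a privacy principle. Cormode et al. [4] analyzed such attacks, and identified symmetric treatment of tuples as a defense. Jin et al. [9] formalized the absence of algorithm-based disclosure, and repaired existing algorithms with look-ahead tests.

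The closest work is that of Xiao, Tao and Koudas [18]. Their *transparent $l$-diversity* bounds by $1/l$ the posterior probability of each individual's value under a uniform prior. They describe their algorithms, Tailor among them, as heuristics without asymptotic quality guarantees, and they call for a theoretical study. Faithfulness constrains the entire posterior. Our algorithms therefore meet their bound, for an adversary who knows who is in the table, but our lower bound does not apply to their weaker requirement.

### 2.2 Coarsening at Random

Faithfulness itself is an old notion. It is the *coarsening at random* condition of Heitjan and Rubin [7], applied to anatomy, and Lemma 1 below is the standard consequence of that condition [6]. Gill and Grünwald [5] characterize such mechanisms in general. Simulatable auditing [11] addresses the similar problem of informative refusals. We know of no earlier tight bound on the geometric cost of the condition.

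Faithfulness removes only the leakage caused by the algorithm. It does not prevent attacks that learn from the published histograms themselves [12].

### 2.3 Geometric Partitioning

We use the kd-tree [3] and its standard crossing bound. Our benchmark without faithfulness is the classical dyadic matching argument (see [1]). Amir et al. [2] study multicolor matchings of random points without any privacy constraint, and also find a distinction between tight and slack color frequencies. Reaching a rare event through nested sets, as we do in Section 5, is the idea behind multilevel splitting [10].

## 3 Formalization of Faithfulness

### 3.1 Concepts and Privacy Guarantee

The table $T$ has $n$ tuples. Tuple $i$ has a public QI point $x_i\in[0,1]^d$ and a sensitive value $s(i)$. The number of distinct sensitive values is unrestricted, and $l\ge2$ throughout.

For a set $X$ of tuples, let $c(X)$ be the largest multiplicity of a value in $X$. The *slack* of $X$ is
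$$\sigma(X)=|X|-l\cdot c(X).$$
Thus $X$ is $l$-diverse [14] exactly when $\sigma(X)\ge0$. We always assume that $T$ is $l$-diverse. The *margin* of $X$ is $\sigma(X)/|X|$, and $X$ is *$\varepsilon$-loose* if its margin is at least $\varepsilon$. Equivalently, no value has frequency above $(1-\varepsilon)/l$ in $X$.

Slack is superadditive over disjoint sets. Deleting a tuple lowers it by at most $1$, and inserting a tuple lowers it by at most $l-1$.

An *anatomizing algorithm* returns a partition of $T$ into $l$-diverse groups. The release consists of the unordered partition and the histogram of each group. The algorithm's random choices remain secret.

**Definition 1 (Faithfulness).** *An algorithm is **faithful** if $\Pr[\Pi\mid s]=\Pr[\Pi\mid s']$ for every partition $\Pi$, whenever $s'$ arises from $s$ by exchanging the values of two tuples in the same group of $\Pi$.*

**Lemma 1.** *If the algorithm is faithful, then for every prior on $s$, the posterior given a release is the prior conditioned on the possible instances. Conversely, suppose that the uniform prior on the arrangements of each histogram always gives a uniform posterior on the possible instances. Then the algorithm is faithful.*

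We call the blocks of an intermediate partition *pools*. Some pools may carry marks, and Definition 1 applies unchanged to marked partitions. In *Anatomize*, we take every "arbitrary" tuple to be uniformly random, and we break ties between buckets by a fixed order of the values. Its groups have between $l$ and $2l-1$ tuples, with distinct values [17].

**Lemma 2.** *Anatomize is faithful. Faithfulness is preserved if the pools returned by a faithful algorithm are refined independently by faithful algorithms, chosen according to the marked partition, and the marks are then erased.*

### 3.2 Quality Metrics

The *perimeter* of a group is the sum of the side lengths of its minimum bounding rectangle. The *anatomy perimeter* is the total over all groups. When discussing it, we require groups of fewer than $2l$ tuples, as in both algorithms of [17]. Without a size limit, one giant group would have perimeter at most $d$.

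A *range count query* counts the tuples that lie in an axis-parallel box and satisfy a predicate on the sensitive value. A group is *cut* by the box if it has tuples both inside and outside it. Only cut groups contribute to the error of the estimate in [17], which is the average answer over the possible instances. The gap between the largest and smallest answers over these instances is at most the number of tuples in cut groups.

A table is *shuffled* if $s$ is a uniformly random arrangement of a fixed histogram. It is a *grid table* if its QI points are $\{1/g,2/g,\dots,1\}^d$, where $g$ is a power of two and $n=g^d$.

## 4 The Cost of Faithfulness

In this section, $T$ is shuffled and has margin exactly $\varepsilon\le1/2$. Let $v$ be its commonest value, of frequency $p=(1-\varepsilon)/l$, and let $f_G\le1/l$ be the frequency of $v$ in a group $G$. For a set $Q$ of tuples, let $Y_Q$ be the number of its tuples with value $v$. The estimate of $Y_Q$ and its mean squared error are
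$$\mathit{est}_Q=\sum_G f_G\,|G\cap Q|,\qquad \mathit{err}(Q)=\mathbb E\,(Y_Q-\mathit{est}_Q)^2 .$$

### 4.1 Intuition

The estimate never exceeds $|Q|/l$. If $|Q|$ is well below $l/\varepsilon^2$, chance alone often pushes $Y_Q$ a standard deviation above this ceiling, so every algorithm errs on $Q$. For a faithful algorithm, all of this error must be explained by the random permutations inside groups that leave $Q$. Hence many groups must leave every small set.

**Lemma 3.** *For distinct tuples $i,j$, consider the quantity that equals $f_G(1-f_G)/(|G|-1)$ if they share a group $G$, and $0$ otherwise. Let $\omega_{ij}$ be its expectation. For a faithful algorithm,*
$$\mathit{err}(Q)=\sum_{i\in Q,\ j\notin Q}\omega_{ij},$$
*and no estimator of $Y_Q$ from the release has a smaller mean squared error.*

**Lemma 4.** *If $4l\le|Q|\le\min\{n/2,\ l/(2304\,\varepsilon^2)\}$, then $\mathit{err}(Q)\ge|Q|/(2304\,l)$.*

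### 4.2 General Results

At margin zero, the weights $\omega_{ij}$ are completely determined.

**Theorem 1.** *Suppose that a faithful algorithm with groups of fewer than $2l$ tuples is run on a shuffled table of margin $0$. Then any two tuples share a group with probability exactly $(l-1)/(n-1)$, wherever they lie in the QI-space.*

For a general margin, define
$$\Phi(n,\varepsilon)=n^{1-1/d}\min\{n,\varepsilon^{-2}\}^{1/d},$$
with $\Phi(n,0)=n$.

**Theorem 2.** *Fix $l$ and $d$. Run any faithful algorithm on a shuffled grid table of margin $\varepsilon\in[0,1/2]$. Then some range count query has mean squared error $\Omega(\Phi(n,\varepsilon))$ under every estimator. If the groups have fewer than $2l$ tuples, the expected anatomy perimeter is also $\Omega(\Phi(n,\varepsilon))$.*

## 5 A Faithful Cutting Algorithm

### 5.1 The Algorithm

Algorithm *Bisect* takes an $l$-diverse pool $P$, divided into sides $L$ and $R$ without reference to the sensitive values. It has two parameters, $\eta\in(0,1/2]$ and $\tau\ge1$, which determine
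$$\Delta=\Big\lceil \frac{l^2\tau}{\eta}\Big\rceil,\quad m=\Big\lceil\frac{10(l+1)\Delta}{\eta}\Big\rceil,\quad r=1+\lceil2(l+1)\tau\rceil,\quad K=rm=O\Big(\frac{l^4\tau^2}{\eta^2}\Big).$$
We require $|L|\ge|R|\ge2K$.

A *spare group* consists of $l+1$ tuples with distinct values, so its slack is $1$. To *extract* one from a set, take the $l+1$ currently commonest values, breaking ties by a fixed order, and remove a uniformly random tuple of each value.

```
Algorithm Bisect(L, R, η, τ)
 1. V_0 = P and V_r = L; for 0 < t < r, form V_t from V_{t-1} by
    deleting each tuple of R independently with probability 1/(2l+2)
 2. draw m tuples of P uniformly without replacement into Z_0;
    W = P − Z_0
 3. if σ(Z_0) < 4(l+1)Δ or σ(W) < 0, fail and return the single pool P
 4. for t = 1 to r
      /* reserve selection */
 5.   extract 4Δ spare groups from Z_{t-1};
      each of them, and the rest of Z_{t-1}, becomes a pool
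 6.   if fewer than Δ of these spare groups lie inside V_t, fail
 7.   S = the union of the first Δ that do;  Z_t = ∅
      /* drawing */
 8.   repeat m times (if t = r, repeat until W ∩ L is empty)
 9.     if σ(S ∪ Z_t) < l−1 or σ(W) < 1, merge and fail
10.     move a uniformly random tuple of W ∩ V_t from W to Z_t
11.   if σ(S ∪ Z_t) < 5(l+1)Δ, merge and fail
12. succeed, with Z_r and W as two marked pools
```
*Figure 1: The cutting algorithm*

To *merge* means to replace the $\Delta$ pools of the reserve $S$ by the single pool $S\cup Z_t$. After Line 3, every exit returns the current pools together with $W$, the set of undrawn tuples. Empty pools are discarded. We refer to Lines 2–3 as stage $0$, and to iteration $t$ as stage $t$.

**Property 1.** *Every step can be carried out, and every returned pool is $l$-diverse. On success, $Z_r\subseteq L$ and $W\subseteq R$, and these two pools contain all but $K$ tuples of $P$.*

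### 5.2 Analysis

The privacy guarantee needs no assumption on the two sides. In particular, it holds when one of them is not $l$-diverse.

**Theorem 3.** *Bisect is faithful.*

The chance of success does depend on the sides.

**Lemma 5.** *(a) If $L$ and $R$ are $\eta$-loose, Bisect fails with probability $O(l^2\tau+l/\eta)\,e^{-\tau}$.*

*(b) If $P$ is shuffled, the probability that $L$ and $R$ are $\eta$-loose and Bisect nevertheless fails is $O(l^2\tau)\,e^{-\tau}$.*

For somewhat larger sides, even the $K$ tuples spent on reserves can be recovered. Mondrian's cut can then be reproduced exactly.

**Corollary 1.** *There is an absolute constant $c_1$ with the following property. Let $\eta,\delta\in(0,1/2]$, and let $L$ and $R$ each have at least $c_1l^5\eta^{-3}\ln^2(l/(\eta\delta))$ tuples. Then there is a faithful algorithm that, whenever both sides are $\eta$-loose, returns exactly the partition $\{L,R\}$ with probability at least $1-\delta$.*

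## 6 A Faithful Anatomizing Algorithm

### 6.1 The Algorithm

Algorithm *F-Anatomize* has parameters $\varepsilon\in(0,1/2]$ and $h\ge1$. Let
$$k=\lceil c_0\,l^4\varepsilon^{-2}\ln^2(2lh)\rceil .$$
Build a kd-tree on the QI points, splitting each cell of at least $k$ tuples at its median. The splitting axis cycles with the depth, and ties are broken by tuple identity. We identify a node $u$ with the set of tuples in its cell.

For an internal node $u$, put $y_u=|u|/k\ge1$ and $\tau_u=3\ln(2lhy_u)$. Let $K_u$ be the value of $K$ for the parameters $\eta=\varepsilon/4$ and $\tau_u$. Since $(1+\ln y)^2=O(y^{1/4})$ for $y\ge1$, we can choose the absolute constant $c_0$ so that
$$K_u\le k\,y_u^{1/4}/100. \tag{1}$$

```
Algorithm F-Anatomize(u, P)       /* initially u = root and P = T */
1. if u is a leaf, or P contains less than half of some child of u,
   run Anatomize on P and return
2. L, R = the parts of P in the two children, with |L| ≥ |R|
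3. run Bisect(L, R, ε/4, τ_u)
4. recurse on each marked pool, at the child that contains it
5. run Anatomize on each unmarked pool
```
*Figure 2: The faithful anatomizing algorithm*

At Line 3 we have $|R|\ge|u|/6\ge2K_u$, so the call is valid. By Theorem 3 and Lemma 2, *F-Anatomize* is faithful for all parameter values. Its groups have between $l$ and $2l-1$ tuples, with distinct values.

A call to *Bisect* takes $O(|P|\log n)$ time if we sample directly the stage at which each tuple leaves the chain $V_0,\dots,V_r$, and keep value counts in balanced trees. The calls to *Anatomize* take $O(n\log n+nl)$ time in total [17]. The whole algorithm thus runs in $O(n\log^2n+nl)$ time.

### 6.2 Analysis

A tuple *settles* at $u$ if it is handed to *Anatomize* there.

**Lemma 6.** *In each of the following cases, an expected $O(k\,y_u^{1/4})$ tuples settle at the internal node $u$:*

*(a) $h=1/\varepsilon$, and both children of $u$ are $\varepsilon$-loose;*

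*(b) $h=1$, and $T$ is shuffled and $\varepsilon$-loose.*

In the next two theorems the QI points are arbitrary, and the hidden constants depend only on $d$. The first theorem concerns a fixed table, so its expectations are over the algorithm's choices alone.

**Theorem 4.** *Let $d\ge2$ and $h=1/\varepsilon$, so that $k=O(l^4\varepsilon^{-2}\log^2(l/\varepsilon))$. Let $B$ be the number of tuples lying in some internal node that has a child which is not $\varepsilon$-loose. For every box, the expected number of tuples in cut groups is*
$$O(n^{1-1/d}k^{1/d})+B.$$
*The expected anatomy perimeter is $O\big((n^{1-1/d}k^{1/d}+B)/l\big)$.*

Suppose that all cells are $\varepsilon$-loose, with $l$ and $\varepsilon$ fixed. Then the release confines each range count to an interval of expected width $O(n^{1-1/d})$, however the sensitive attribute is otherwise correlated with the QI attributes.

For shuffled tables, the logarithm of $1/\varepsilon$ disappears.

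**Theorem 5.** *Let $d\ge2$ and $h=1$, so that $k=O(l^4\varepsilon^{-2}\log^2l)$. On a shuffled $\varepsilon$-loose table, every range count query has mean squared error $O(n^{1-1/d}k^{1/d})$. The expected anatomy perimeter is $O(n^{1-1/d}k^{1/d}/l)$.*

Together with Theorem 2, this answers the question of Section 1.

**Corollary 2.** *Fix $l\ge2$ and $d\ge2$, and consider a shuffled grid table of margin $\varepsilon\in[0,1/2]$.*

*(a) The minimum, over faithful algorithms, of the largest mean squared error of a range count query is $\Theta(\Phi(n,\varepsilon))$.*

*(b) Among faithful algorithms with groups of fewer than $2l$ tuples, the minimum expected anatomy perimeter is $\Theta(\Phi(n,\varepsilon))$.*

*(c) If $d\ge3$ and faithfulness is dropped, the minimum in (b) becomes $\Theta(n^{1-1/d})$. Faithfulness therefore costs a factor $\Theta(\min\{n,\varepsilon^{-2}\}^{1/d})$.*

## 7 Conclusions

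Compact groups and equally likely instances are compatible, at a cost set by the diversity margin. On shuffled grids with fixed $l$ and $d\ge2$, the best faithful groups are, on average, as wide as a cube holding $\Theta(\min\{n,\varepsilon^{-2}\})$ tuples. The factor two in the worst-case cutting rule is not a real barrier, whereas margin zero is.

Our results are asymptotic. The constants are large, and we make no claim about performance on tables of ordinary size. We have not determined the optimal dependence on $l$, or the optimal rate for $d=1$. It would also be useful to cut a cell partially when one side lacks diversity, which would reduce the term $B$ in Theorem 4.

## Appendix

We use three results of Hoeffding [8] and one of Ville [15].

- **(H1)** If $X\in[0,1]$, then $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for all real $\theta$.
- **(H2)** Consider a sum of $j$ bits that are independent, or are sampled without replacement. It deviates from its mean by at least $a$ in a given direction with probability at most $e^{-2a^2/j}$.
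- **(H3)** A convex function of a sample sum has no larger expectation without replacement than with replacement.
- **(V)** A nonnegative supermartingale that starts at $1$ ever reaches $A$ with probability at most $1/A$.

**Proof of Lemma 1.** Exchanges within groups connect all possible instances of a release. Faithfulness therefore says that the likelihood of the release is constant on these instances. The likelihood is always zero elsewhere. Both claims now follow from Bayes' rule. □

**Proof of Lemma 2.** *Anatomize* commutes in distribution with every renaming of the tuples. A transposition inside a group fixes the partition, so *Anatomize* is faithful.

For the second claim, write the probability of a final partition as a sum over the marked partitions that it refines. Each term is a product of one factor for the first algorithm and one factor for each pool. An exchange inside a final group is also an exchange inside a pool, so it changes no factor. □

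**Proof of Lemma 3.** By Lemma 1, given the release, the groups are arranged uniformly and independently. Thus $\mathit{est}_Q$ is the conditional mean of $Y_Q$, which minimizes the mean squared error. The conditional variance is a sum of hypergeometric variances,
$$\sum_G\frac{f_G(1-f_G)}{|G|-1}\,|G\cap Q|\,|G\setminus Q|.$$
Taking expectations gives the formula. □

**Proof of Lemma 4.** Let $q=|Q|$, $X=Y_Q-qp$, and $\rho^2=qp(1-p)$. Then $\rho^2\ge q/(4l)\ge1$. We have
$$\mathbb EX^2=\rho^2\,\frac{n-q}{n-1}\ge\frac{\rho^2}2,$$
and (H3) gives $\mathbb EX^4\le3\rho^4+\rho^2\le4\rho^4$. By Hölder's inequality,
$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\rho}{12}.$$
Since $\mathit{est}_Q\le q/l$, we have $Y_Q-\mathit{est}_Q\ge X-\varepsilon q/l$. The upper bound on $q$ implies $\varepsilon q/l\le\rho/24$. Hence $\mathbb E|Y_Q-\mathit{est}_Q|\ge\rho/24$, and $\mathit{err}(Q)\ge\rho^2/576\ge q/(2304\,l)$. □

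**Proof of Theorem 1.** Since $p=1/l$ and no $f_G$ exceeds $1/l$, every $f_G$ equals $1/l$. So $l$ divides $|G|$, which forces $|G|=l$. Also, $\mathit{est}_Q=p|Q|$ is constant, and therefore
$$\mathit{err}(Q)=p(1-p)\,\frac{|Q|(n-|Q|)}{n-1}.$$
By Lemma 3,
$$2\omega_{ij}=\mathit{err}(\{i\})+\mathit{err}(\{j\})-\mathit{err}(\{i,j\})=\frac{2p(1-p)}{n-1}.$$
By definition, $\omega_{ij}$ is $p(1-p)/(l-1)$ times the probability that $i$ and $j$ share a group. □

**Proof of Theorem 2.** Let $D=\sum_{i<j}\omega_{ij}\|x_i-x_j\|_1$. We first show that $D$ bounds both quantities from below.

Consider the $d(g-1)$ boxes $\{x:x[a]\le t/g\}$ with $1\le a\le d$ and $1\le t<g$. Exactly $g\|x_i-x_j\|_1$ of them separate $i$ from $j$. By Lemma 3 their errors sum to $gD$, so one of them has error at least $D/d$ under every estimator.

Any two points of a group $G$ are at $L_1$ distance at most its perimeter $\mathrm{per}(G)$. Thus
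$$D\le\mathbb E\sum_G\tfrac12f_G|G|\,\mathrm{per}(G).$$
When all $|G|<2l$, this is at most the expected anatomy perimeter.

It remains to prove $D=\Omega(\Phi)$. Let $M=\min\{n/2,\ l/(2304\,\varepsilon^2)\}$.

*Case 1 ($M\ge2^{d+2}l$).* Let $w$ be the largest power of two with $w^d\le M$. Then $w$ divides $g$, and $w^d>M/2^d\ge4l$. Tile the grid by cubes of $w^d$ points, and apply a uniformly random cyclic shift along each axis. For every shift, Lemma 4 shows that the errors of the tiles sum to at least $n/(2304\,l)$.

Tuples $i$ and $j$ fall in different tiles with probability at most $g\|x_i-x_j\|_1/w$. By Lemma 3, the same sum therefore has mean at most $2gD/w$. Hence
$$D\ge\frac wg\cdot\frac{n}{4608\,l}=\Omega(\Phi).$$

*Case 2 ($M<2^{d+2}l$).* Now $\Phi=O(n^{1-1/d})$. Distinct points are at least $1/g$ apart, so
$$D\ge\frac1g\,\mathbb E\sum_G\tfrac12f_G(1-f_G)|G|\ge\frac{pn}{4g}=\Omega(n^{1-1/d}).\qquad□$$

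**Proof of Property 1.** At most $K\le|L|/2$ tuples are drawn before stage $r$, so Line 10 always has a tuple to draw.

Whenever Line 5 is reached, $\sigma(Z_{t-1})\ge4(l+1)\Delta$. For $t=1$, this is checked at Line 3. For $t>1$, it follows from Line 11, because deleting the reserve lowers the slack by at most $(l+1)\Delta$. A set of positive slack has at least $l+1$ distinct values, and each extraction lowers the slack by at most $l+1$. So all $4\Delta$ extractions are possible, and they leave an $l$-diverse set.

The reserve has slack at least $\Delta$. Lines 3 and 9 keep both $S\cup Z_t$ and $W$ $l$-diverse. The claims about success follow from $V_r=L$. □

**Proof of Theorem 3.** We prove faithfulness for each fixed chain $V_0\supseteq\dots\supseteq V_r$. This suffices, because the chain is independent of $s$.

A *run* is the list of tuples chosen at Lines 2, 5 and 10. Fix a marked partition $\Pi$ and two tuples $i,j$ in one of its pools. Let $\pi$ be their transposition. Given a run on $s$ that returns $\Pi$, apply $\pi$ to all its entries. We claim that the result is a run on $s\circ\pi$ with the same probability, in which $W$, $S$, the sets $Z_t$ and all pools are replaced by their images under $\pi$. That run returns $\pi(\Pi)=\Pi$. As $\pi$ is an involution, the claim gives $\Pr[\Pi\mid s]=\Pr[\Pi\mid s\circ\pi]$.

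We verify the claim step by step. The histogram of $\pi(X)$ under $s\circ\pi$ equals that of $X$ under $s$. Hence every slack test has the same outcome, and the choices at Lines 2 and 5 have the same probabilities. The only other steps are those that consult $V_t$ in a stage $t\ge1$, namely Lines 6, 7, 8 and 10. If $\pi(V_t)=V_t$, these steps also commute with $\pi$.

Otherwise, say $i\in V_t$ and $j\notin V_t$. We make two observations.

1. A tuple drawn in a stage $t'\ge t$ ends in a subset of $Z_{t'}$, or in a pool merged in stage $t'$ or $t'+1$. All these pools lie inside $V_t$, whereas the pool of $i$ and $j$ does not. So neither tuple is drawn in stage $t$ or later. The undrawn tuples form a pool of their own, so either both are drawn before stage $t$ or neither is ever drawn. Throughout stage $t$, therefore, $\pi$ fixes the set $W$ and every tuple that is drawn.

2. A spare group extracted in stage $t$ either ends as a pool, or is merged into a pool inside $V_t$. In the first case it contains both or neither of $i,j$. In the second case it contains neither. So $\pi$ fixes it as a set.

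Consequently, Lines 6, 7, 8 and 10 of stage $t$ act on identical sets in the two runs. □

The remaining proofs need the following fact about random orders.

**Lemma 7.** *Let $X$ be $\eta$-loose, where $0<\eta\le1/2$, and let $\Delta>0$. Order $X$ uniformly at random. With probability at least $1-8l\,e^{-\eta\Delta/l^2}$, every prefix $J$ satisfies*
$$\sigma(J)\ge\eta|J|/2-\Delta/4. \tag{2}$$

*Proof.* Put each value in its own bin. Repeatedly merge two bins whose total frequency is at most $(1-\eta)/l$. In the end, any two bins have total frequency above $1/(2l)$, so there are at most $4l$ bins.

Fix a bin, of frequency $f\le(1-\eta)/l$. Let $D_j$ be its count among the first $j$ tuples, minus $jf$. Given the first $j$ tuples, $D_{j+1}$ has mean $D_j\big(1-1/(|X|-j)\big)$, whose absolute value is at most $|D_j|$. Applying (H1) with $\pm\theta$ shows that $\cosh(\theta D_j)\,e^{-j\theta^2/8}$ is a supermartingale.

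Take $a=\Delta/(4l)$, $b=\eta/(2l)$ and $\theta=8b$. If $D_j\ge a+bj$ for some $j$, the supermartingale reaches $e^{8ab}/2$. By (V), this has probability at most $2e^{-\eta\Delta/l^2}$. If it happens for no bin, then every prefix satisfies
$$l\cdot c(J)\le(1-\eta)|J|+\Delta/4+\eta|J|/2,$$
which is (2). □

**Proof of Lemma 5.** Generate in advance the chain and all draws of Lines 2 and 10, as though no test ever failed. Call this the *schedule*. It is independent of $s$, and the real run follows it until the run stops.

*The slack tests.* Fix $s$ with $L$ and $R$ both $\eta$-loose. The law of the sequence of draws is invariant under permutations of $L$ and of $R$. Condition on the side from which each draw comes. The draws from $L$ then form a uniformly random order of $L$. The draws from $R$, followed by the rest of $R$ in random order, form a uniformly random order of $R$.

Consider the segment of each order that is drawn in each stage, and also the two reversed orders. These are at most $2r+3$ sequences, each distributed as a prefix of a uniformly random order. By Lemma 7, all their prefixes satisfy (2), except with probability $8l(2r+3)e^{-\tau}$.

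Suppose they do. At every moment, each of $Z_t$ and $W$ is the union of at most two such prefixes. Therefore
$$\sigma(Z_t)\ge\frac{\eta|Z_t|-\Delta}2,\qquad\sigma(W)\ge\frac{\eta|W|-\Delta}2.$$
We have $\eta m/2\ge5(l+1)\Delta$ and $|W|\ge|R|-K\ge m$. So the run passes Line 3, and $\sigma(W)\ge1$ throughout. Since $\sigma(S)\ge\Delta$,
$$\sigma(S\cup Z_t)\ge\frac{\eta|Z_t|+\Delta}2\ge l-1,$$
so it passes Line 9. Every stage ends with $|Z_t|\ge m$, so it also passes Line 11.

*Line 6 for $t<r$.* The spare groups are disjoint subsets of $V_{t-1}$, chosen independently of the coins that form $V_t$. They lie inside $V_t$ independently, each with probability at least $(1-1/(2l+2))^{l+1}\ge1/2$. By (H2), fewer than $\Delta$ do so with probability at most $e^{-\Delta/2}\le e^{-\tau}$.

*Line 6 for $t=r$.* Each scheduled draw of stage $r-1$ is uniform over at least $|L|/2$ tuples, of which at most $|R\cap V_{r-1}|$ belong to $R$. So the expected fraction of $Z_{r-1}$ that lies in $R$ is at most
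$$\frac{2|R|}{|L|}\Big(1-\frac1{2l+2}\Big)^{r-1}\le2e^{-\tau}.$$
Failure requires the spare groups to contain more than $3\Delta$ tuples of $R$. In case (a), Markov's inequality bounds the probability of this by $2me^{-\tau}/(3\Delta)=O(l/\eta)e^{-\tau}$.

In case (b), we bound it without conditioning on looseness or on earlier tests. Define the extraction whenever the scheduled $Z_{r-1}$ has slack at least $4(l+1)\Delta$, even if the real run has stopped. Given the schedule and the histogram of $Z_{r-1}$, its values are uniformly arranged. Each of the $4(l+1)\Delta$ extracted tuples is thus uniform in $Z_{r-1}$. Markov's inequality now gives $8(l+1)e^{-\tau}/3$.

Adding these bounds, with $r=O(l\tau)$, proves both parts. □

**Proof of Corollary 1.** Name the sides so that $|L|\ge|R|$. Let $\tau$ be a sufficiently large constant multiple of $\ln(l/(\eta\delta))$, so that Lemma 5(a) gives failure probability at most $\delta$. Choose $c_1$ so that $|R|\ge(l+1)K/\eta$.

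Run *Bisect*. If it succeeds and both marked pools have slack at least $lK$, return $\{L,R\}$. Otherwise return its pools. Each side differs from its marked pool by at most $K$ tuples. Hence both sides are $l$-diverse whenever the replacement is made. Conversely, if the sides are $\eta$-loose, each marked pool has slack at least $\eta|R|-K\ge lK$, so every success leads to the replacement.

The decision to replace depends only on the marked partition and its histograms. By Theorem 3, the probabilities of the unreplaced outputs therefore have the invariance of Definition 1. The whole procedure commutes in distribution with permutations that preserve $L$ and $R$. So the probability of a replacement is unchanged by an exchange inside $L$ or inside $R$. □

**Proof of Lemma 6.** Extend the schedule to the whole tree by treating every call to *Bisect* as successful, while keeping the size test at Line 1 of Figure 2. This schedule is independent of $s$. Let $P_w$ be the scheduled pool at a node $w$. If the real run reaches $w$, its pool there is $P_w$.

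Write $y=y_u$. We bound three events, each by $O(1/y)$.

*The size test fails at $u$ or at an ancestor.* The schedule above $w$ is invariant under permutations of $w$. So, given that it reaches $w$ and given $|P_w|$, the pool $P_w$ is a uniformly random subset of $w$. Let $\mu_w=1-|P_w|/|w|$.

Each child of $w$ has at least $ky_w/3$ tuples. By (H2), the fraction of a child that is missing from $P_w$ exceeds $\mu_w+y_w^{-1/4}/100$ with probability $e^{-\Omega(\sqrt{y_w})}=O(1/y_w)$. The numbers $y_w$ grow by a factor of at least $3/2$ at each step towards the root. Hence, except with probability $O(1/y)$, no such deviation occurs at $u$ or above.

By (1), *Bisect* removes a further fraction of at most $3y_w^{-3/4}/100$ from a child. Without deviations, all missing fractions along the path are therefore at most
$$0.04\sum_{j\ge0}(2/3)^{j/4}<1/2,$$
and every size test on the path is passed.

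*The size test is passed at $u$, but a scheduled side is not $\varepsilon/4$-loose.* In case (a), given its size, a side $X$ is a uniformly random subset of an $\varepsilon$-loose child. In case (b), its values are a uniformly random sample of the values of $T$. In either case, apply Lemma 7 with margin $\varepsilon$ and with the $\Delta$ used at $u$. Except with probability $8l\,e^{-\tau_u}=O(1/y)$,
$$\sigma(X)\ge\varepsilon|X|/2-\Delta/4\ge\varepsilon|X|/4,$$
where we used $\varepsilon|X|\ge\varepsilon m\ge\Delta$.

*Both sides are $\varepsilon/4$-loose, but Bisect fails on $P_u$.* Here we run *Bisect* on $P_u$ whether or not the real run arrives. Recall that $e^{-\tau_u}=(2lhy)^{-3}$. In case (a), Lemma 5(a) gives $O(1/y)$ because $h=1/\varepsilon$. In case (b), $P_u$ is shuffled once its members and its histogram are given, so Lemma 5(b) gives $O(1/y)$.

Outside these events, at most $K_u$ tuples settle at $u$. The expectation is therefore at most $K_u+|u|\cdot O(1/y)=O(ky^{1/4})$. □

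**Proof of Theorems 4 and 5.** We may assume $n\ge k$, as the bounds are trivial otherwise.

A threshold on axis $a$ cuts at most one child of any node that splits on $a$. It therefore cuts at most $2^{i-\lfloor i/d\rfloor}$ nodes of depth $i$. A box is defined by $2d$ thresholds, so it cuts $O(2^{i(1-1/d)})$ nodes of depth $i$. The tuples of a cut group settle at a cut node.

Let $z_i=n/(2^ik)$, which is at least $1/4$ at every depth of the tree. A leaf has fewer than $k$ tuples. So at a leaf of depth $i$, or at a node of depth $i$ covered by Lemma 6, an expected $O(kz_i^{1/4})$ tuples settle. In Theorem 5 this accounts for all nodes. In Theorem 4, at most $B$ tuples in total settle elsewhere. Apart from these, the expected number of tuples in cut groups is at most a constant times
$$\sum_i2^{i(1-1/d)}\,kz_i^{1/4}=n^{1-1/d}k^{1/d}\sum_iz_i^{1/d-3/4}=O(n^{1-1/d}k^{1/d}).$$
The last sum is geometric and bounded, because $d\ge2$.

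The anatomy perimeter equals the sum over the axes of the integral, over thresholds in $[0,1]$, of the number of cut groups. Every group has at least $l$ tuples, so the perimeter bounds follow.

Finally, let the table be shuffled. By Lemma 1, the mean squared error of a query is the expected sum of the hypergeometric variances of its cut groups. Each of these is at most the size of the group. □

**Proof of Corollary 2.** The lower bounds in (a) and (b) are Theorem 2. If $\varepsilon^{-2}\le n$, the upper bounds are Theorem 5. Otherwise $\Phi=n$, and *Anatomize* achieves $O(n)$ for both measures.

For the lower bound in (c), there are at least $n/(2l)$ groups, each of perimeter at least $1/g$.

For the upper bound, we may assume $n\ge l^2$. Sort the tuples by value, in random order within each value. Write the list row by row into an array with $b=\lfloor n/l\rfloor$ columns. There are $l$ full rows and at most one partial row.

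No value occurs more than $b$ times. A value that occupies two rows therefore does so in disjoint ranges of columns, which one vertical cut separates. Make one such cut for each of the at most $l$ values concerned, and one more where the partial row ends. This gives at most $l+2$ blocks. Within a block, the nonempty rows have equal sizes and share no value.

In each block, match every other nonempty row to the first row. This yields groups of $l$ or $l+1$ tuples with distinct values. Their total perimeter is at most the total $L_1$ length of the $O(l^2)$ matchings.

Two rows of a block are uniformly random disjoint sets of equal size. Give their tuples the signs $+1$ and $-1$ respectively, and give all other tuples $0$. The signs are exchangeable and sum to zero, so their pairwise products have nonpositive mean. The signed sum over a dyadic cube of side $\alpha$ thus has expected absolute value at most $\sqrt{n\alpha^d}$.

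Process the dyadic cubes from the smallest to the largest, matching as many pairs as possible inside each. The number of points left unmatched in a cube is the absolute value of its signed sum. The expected length of the matching is therefore at most
$$\sum_{\alpha=1/g,\,2/g,\,4/g,\dots,1/2}2d\alpha\cdot\alpha^{-d}\sqrt{n\alpha^d}=O\big(\sqrt n\,g^{d/2-1}\big)=O(n^{1-1/d}),$$
where the first equality uses $d\ge3$. □
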